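# On the Exact Complexity of a Sufficient Descent Polak-Ribière-Polyak Method with an Estimated Lipschitz Constant

Claude

*Autonomous unpublished manuscript*

Sun and Liu proved that, for Lipschitz continuous gradients, the sufficient descent Polak-Ribière-Polyak (SDPRP) method converges strongly under an Armijo-type line search that estimates the Lipschitz constant. We determine how far this result extends to functions that are bounded below and have a $\nu$-Hölder continuous gradient, $0<\nu<1$. Strong convergence survives, but the steepest descent bound of $O(\epsilon^{-1-1/\nu})$ iterations for reaching $\|\nabla f\|<\epsilon$ does not. For nonconvex functions of two or more variables, and for every fixed choice of the line search parameters, the worst case is $\Theta(\epsilon^{-p(\nu)})$ iterations with an explicit exponent $p(\nu)>1+1/\nu$. For instance, $p(1/2)=10/3$, and $p(\nu)\sim\nu^{-3/2}/\sqrt2$ as $\nu\to0$. A restart rule that acts only $O(\log(1/\epsilon))$ times removes the loss.

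## 1. Introduction

Consider the problem
$$\min f(x),\quad x\in R^n, \tag{1}$$
where $f$ is continuously differentiable with gradient $g$. The SDPRP method of Zhang, Zhou, and Li [1] is a three-term variant of the method of Polak, Ribière, and Polyak [2, 3]. With $g_k=g(x_k)$, $s_k=x_{k+1}-x_k$, and $y_k=g_{k+1}-g_k$, it reads
$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_{k+1}=-g_{k+1}+\frac{(g_{k+1}^\top y_k)d_k-(g_{k+1}^\top d_k)y_k}{\|g_k\|^2}. \tag{2}$$
Whatever the stepsizes, $g_k^\top d_k=-\|g_k\|^2$.

For Lipschitz continuous gradients, the convergence theorem in [1] gives $\liminf\|g_k\|=0$. Sun and Liu [4] obtained strong convergence, meaning $\|g_k\|\to0$, under two other line searches; see Li and Zhou [5] for a related result. Line search I of [4] follows Shi and Shen [6, 7]. Its first trial stepsize is proportional to $\|g_k\|^2/(L_k\|d_k\|^2)$, where $L_k$ is a running maximum of the quotients $\|y_i\|/\|s_i\|$. It performed best in the experiments of [4], and the proof of [4, Theorem 8] shows that it reaches $\|g_k\|<\epsilon$ in $O(\epsilon^{-2})$ iterations.

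This algorithm never uses the true Lipschitz constant, so one may ask whether such a constant is needed. For $\nu$-Hölder continuous gradients, the benchmark is the $O(\epsilon^{-1-1/\nu})$ bound for gradient and regularization methods [8, 9]. Recent work suggests that estimated Lipschitz constants adapt to this setting. Oikonomidis et al. [10] proved Hölder rates for secant-based stepsizes on convex problems. Closest to our question, Yagishita and Ito [11, Theorem 2.3] proved the benchmark bound for a nonconvex proximal gradient method driven by a running maximum of curvature estimates. For conjugate gradient methods, Li, Ni, and Zhang [12] studied convergence of another PRP variant without a Lipschitz condition, and Das Gupta et al. [13] studied worst cases under exact line search. We know of no earlier complexity bound for (2) in the Hölder setting.

We show that the SDPRP method with line search I misses the benchmark, and we find the exact gap. For $0<\nu<1$, define $\theta\in(0,\pi/2)$ by $\cos^2\theta=(1-\nu)/(1+\nu)$. Let $m\ge1$ be the largest integer with $m\theta<\pi/2$, and put
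$$\gamma=\sum_{j=1}^m\cos^j\theta\,\cos j\theta>0,\qquad p(\nu)=1+\frac1\nu+\gamma\,\frac{1-\nu}{\nu}. \tag{3}$$
Fix $n\ge2$, the Hölder constant, a bound on $f(x_0)-\inf f$, and the line search parameters. Then the worst-case number of iterations is $\Theta(\epsilon^{-p(\nu)})$. The lower bound is attained by nonconvex, coercive $C^\infty$ functions that depend on $\epsilon$. Steepest descent with the same line search meets the benchmark, so the loss comes from the interaction of the direction (2) with the estimate $L_k$.

Section 2 states the algorithm and proves strong convergence without a Lipschitz condition. Section 3 gives the lower bound, the matching upper bound, and a bound for line search II. Section 4 compares the exponents, and Section 5 concludes.

## 2. SDPRP Method without a Lipschitz Constant

Write $[g]_\nu=\sup_{x\ne y}\|g(x)-g(y)\|/\|x-y\|^\nu$, and fix $\nu\in(0,1)$ and $H,\Delta>0$.

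**Assumption 1.** (A1) $f(x_0)-\inf f\le\Delta$. (A2) $[g]_\nu\le H$.

The two line searches of [4] are as follows.

*Armijo-Type Line Search I.* Fix $\mu,\rho,c\in(0,1)$ and $L_0>0$, and write $\kappa=1-c$. Set
$$L_{k+1}=\max\{L_k,\|y_k\|/\|s_k\|\},\qquad \delta_k=\frac{\kappa\|g_k\|^2}{L_k\|d_k\|^2}. \tag{4}$$
Then $\alpha_k$ is the first $\alpha$ among $\delta_k,\rho\delta_k,\dots$ with $f(x_k+\alpha d_k)\le f(x_k)-\mu\alpha\|g_k\|^2$.

*Armijo-Type Line Search II.* Fix $\mu>0$ and $\rho\in(0,1)$. Then $\alpha_k$ is the first $\alpha$ among $1,\rho,\dots$ with $f(x_k+\alpha d_k)\le f(x_k)-\mu\alpha^2\|d_k\|^4$.

**Algorithm 2.** Starting from $x_0$, apply (2) with one of these line searches as long as $g_k\neq0$.

Both searches terminate because $g_k^\top d_k=-\|g_k\|^2$. Line search I is meant unless we say otherwise. Let $N(f,\epsilon)$ be the first $k$ with $\|g_k\|<\epsilon$. We use the notation
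$$G_k=\|g_k\|,\quad \sigma_k=\|s_k\|,\quad t_k=\frac{\|d_k\|}{G_k},\quad \tau_k=\frac{\|d_k+g_k\|}{G_k},\quad q_k=\frac{G_k}{t_k}.$$
Thus $t_k^2=1+\tau_k^2$, and $-q_k$ is the slope of $f$ at $x_k$ along $d_k/\|d_k\|$. Line search I tries the step lengths $\sigma=\rho^i\kappa q_k/L_k$, $i\ge0$, and accepts the first that lowers $f$ by at least $\mu\sigma q_k$. Let $\omega(r)=\sup_{\|x-y\|\le r}\|g(x)-g(y)\|$.

**Lemma 3.** *Under either line search,*
$$\tau_{k+1}\le\|y_k\|/q_k. \tag{5}$$
*Under line search I,*
$$L_{k+1}\ge\|y_k\|/\sigma_k\ge L_k\tau_{k+1}, \tag{6}$$
*and*
$$\sigma_k=\kappa q_k/L_k\quad\text{or}\quad(1-\mu)q_k\le\omega(\sigma_k/\rho). \tag{7}$$

*Proof.* We have $d_{k+1}+g_{k+1}=(d_ky_k^\top-y_kd_k^\top)g_{k+1}/G_k^2$. The matrix is unchanged if $y_k$ is replaced by its component orthogonal to $d_k$, so its norm is at most $\|d_k\|\|y_k\|$. This gives (5), and (6) follows from $\sigma_k\le q_k/L_k$. By the mean value theorem,
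$$f(x_k+\sigma d_k/\|d_k\|)-f(x_k)\le-\sigma q_k+\sigma\omega(\sigma). \tag{8}$$
If the search backtracks, apply (8) to the rejected length $\sigma_k/\rho$ to get (7). □

**Theorem 4.** *Suppose that $f$ is bounded below and $g$ is uniformly continuous. Under line search I, Algorithm 2 either stops at a stationary point or satisfies $\|g_k\|\to0$.*

*Proof.* Suppose that the algorithm does not stop. Choose $r>0$ with $\omega(r)\le1$. Then $\inf f\le f(x_k-rg_k/G_k)\le f(x_0)-r(G_k-1)$, so $G_k\le\bar G$ for some $\bar G$. Also $\sum\sigma_kq_k<\infty$ and $\sigma_k\le q_k/L_0$. Hence $\sigma_k\to0$ and $y_k\to0$.

Suppose that $G_i\ge2\epsilon>0$ for infinitely many $i$. For such an $i$, let $j\le\infty$ be the first later index with $G_j<\epsilon$. If $i$ is large, (5) gives $t_{k+1}\le1+t_k/2$ for $i\le k<j$. In this range, $t_{k+1}\le\frac34t_k$ while $t_k>4$, and $t_k\le4$ thereafter.

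The steps with $t_k\le4$ have total length at most $(4/\epsilon)\sum_{k\ge i}\sigma_kq_k$. The other steps satisfy $\sigma_k^2\le(\sup_{l\ge i}\sigma_l)\bar G/(L_0t_k)$, and over them $\sum t_k^{-1/2}$ is bounded by a fixed geometric series. Thus $\sum_{i\le k<j}\sigma_k\to0$ as $i\to\infty$. By uniform continuity, $j=\infty$ for large $i$.

It follows that $q_k\ge\epsilon/4$ for all large $k$. By (7), eventually $\sigma_k=\kappa q_k/L_k$, and then $\|y_k\|/\sigma_k=L_k\|y_k\|/(\kappa q_k)\le L_k$ for large $k$. So $L_k$ is eventually constant, and $\sigma_k$ stays away from zero. This is a contradiction. □

For the complexity bounds, put
$$a=\frac{\nu}{1-\nu},\qquad b_j=\cos^j\theta\,\cos j\theta,\qquad\gamma_j=\sum_{i=1}^jb_i,\qquad S_j=\sum_{i=1}^j\gamma_i.$$
Then $\tan^2\theta=2a$, $\gamma=\gamma_m$, and $p(\nu)=2+(1+\gamma)/a$. Moreover, $b_j>0$ for $1\le j\le m$.

**Lemma 5.** *For $j\ge1$, we have $\gamma_j=\cos^j\theta\,\sin j\theta/\tan\theta$ and $b_j+2aS_j=1$.*

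*Proof.* The number $z=e^{\mathrm i\theta}\cos\theta$ satisfies $z^j-z^{j-1}=\mathrm iz^j\tan\theta$ and $\operatorname{Re}z^j=b_j$. Summing the imaginary parts gives $\operatorname{Im}z^j=\gamma_j\tan\theta$. The real parts then give $b_j-b_{j-1}=-2a\gamma_j$, with $b_0=1$. □

## 3. Exact Worst-Case Complexity

In this section, constants may depend on $\nu,H,\Delta$, and the line search parameters, including $L_0$. They do not depend on $\epsilon$, $f$, or $n$.

### 3.1. Lower Bound for the SDPRP Method with Line Search I

The example perturbs a linear function of slope $\epsilon$. The gradient norm first rises and returns to $\epsilon$ a total of $m$ times, which leaves a direction with slope of order $\epsilon^{1+\gamma}$. One backtracking search along this direction then inflates $L_k$ permanently. Let $e_1,e_2$ be the coordinate vectors of $R^2$.

**Lemma 6.** *There is $c_0>0$ such that, for every sufficiently small $\epsilon>0$, there exists $\Phi\in C^\infty(R^2)$ with $|\Phi|\le\epsilon$, $[\nabla\Phi]_\nu\le H/4$, and support in $U=\{x:\|x\|<1,\ e_1^\top x>0\}$, for which Algorithm 2, applied to $f(x)=-\epsilon e_1^\top x+\Phi(x)$ from $x_0=0$, has the following properties.*

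*(i) $G_k\ge\epsilon$ for all $k$.*

*(ii) All trial points of the iterations $k\le2m+2$ lie in $U$.*

*(iii) For $k\ge2m+3$, the first trial is accepted, $d_k=-g_k=\epsilon e_1$, and $L_k$ has a constant value $L_*\ge c_0\epsilon^{-(1+\gamma)/a}$.*

*Proof.* As in the slow examples of Cartis, Gould, and Toint [14], we prescribe a run and then interpolate it. We specify the vectors $g_k$ and the lengths $\sigma_k$, and let (2) and (4) define $d_k$, $x_k$, and $L_k$. For every $k\ne2m$ we take $\sigma_k=\kappa q_k/L_k$.

Let $\eta\in(0,1)$ be a constant to be chosen in Step 3. Asymptotic statements refer to $\epsilon\to0$ with $\eta$ fixed, and $C$ denotes constants independent of $\eta$.

*Step 1: the first $2m$ iterations.* For $1\le j\le m$, let $R_j=\eta\epsilon^{-b_j}\to\infty$ and $P_j=R_1\cdots R_j=\eta^j\epsilon^{-\gamma_j}$, with $P_0=1$. Prescribe
$$g_{2j}=-\epsilon e_1\ \ (0\le j\le m),\qquad g_1=-\epsilon(e_1+R_1e_2),\qquad g_{2j-1}=-\epsilon(1+R_j)e_1\ \ (2\le j\le m).$$
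Formula (2) gives $d_1=\epsilon(1+R_1^2)e_1$ and $d_2=\epsilon(e_1+R_1e_2)$. Hence $q_0=q_1=\epsilon$ and $\tau_1=\tau_2=R_1$.

Whenever $g_k$ and $g_{k+1}$ are both negative multiples of $e_1$, the two components of (2) give
$$e_1^\top d_{k+1}=G_{k+1},\qquad\tau_{k+1}=\tau_k\|y_k\|/G_k. \tag{9}$$
Consequently $\tau_{2j-1}\sim\tau_{2j}\sim P_j$. For $1\le j\le m$ and $k\in\{2j-2,2j-1\}$, we obtain
$$\|y_k\|=\epsilon R_j,\qquad q_k\sim\epsilon/P_{j-1},\qquad L_{k+1}=\|y_k\|/\sigma_k\sim L_kP_j/\kappa.$$
In particular,
$$L_{2j}\sim L_0\kappa^{-2j}\eta^{j(j+1)}\epsilon^{-2S_j},\qquad q:=q_{2m}\sim\eta^{-m}\epsilon^{1+\gamma}. \tag{10}$$
Let $\ell=\kappa q/L_{2m}$ be the first trial length at $x_{2m}$. For $k<2m$ we have $q_{k+1}=O(q_k)$ and $L_{k+1}/L_k\to\infty$. Therefore
$$\sigma_0=\kappa\epsilon/L_0,\qquad\sigma_{k+1}=o(\sigma_k)\ \ (k<2m-1),\qquad\ell=o(\sigma_{2m-1}). \tag{11}$$
For small $\epsilon$, (10) also gives
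$$\frac{\epsilon R_j}{\sigma_{2j-1}^\nu}=(\epsilon R_j)^{1-\nu}L_{2j}^\nu\le C\eta^{1-\nu}. \tag{12}$$
Indeed, the exponent of $\epsilon$ in the middle expression is $(1-\nu)(1-b_j-2aS_j)$, which vanishes by Lemma 5.

*Step 2: the remaining iterations.* Put $r_*=(q/\eta)^{1/\nu}$. By (10) and Lemma 5, $\ell/r_*$ has the order $\epsilon^{2S_m-(1+\gamma)/a}=\epsilon^{-(\gamma+b_m)/a}$, which tends to infinity. Let $J$ be the largest integer with $\rho^J\ell\ge r_*$. Prescribe
$$\sigma_{2m}=\rho^J\ell,\qquad g_{2m+1}=-(\epsilon+q)e_1,\qquad g_k=-\epsilon e_1\quad(k\ge2m+2).$$
The trial points of iteration $2m$ are to be $z_i=x_{2m}+\rho^i\ell\,d_{2m}/\|d_{2m}\|$ for $0\le i\le J$, with $z_J=x_{2m+1}$. Since $q/\sigma_{2m}\ge q/\ell\ge L_{2m}$,
$$L_*:=L_{2m+1}=q/\sigma_{2m}\ge\rho q/r_*=\rho\eta^{1/\nu}q^{-1/a}. \tag{13}$$

By (9), we have $\tau_{2m+1}=\tau_{2m}/t_{2m}\le1$, $\tau_{2m+2}\le1$, and $\tau_k=0$ for $k\ge2m+3$. Thus $\sigma_{2m+1}/\sigma_{2m}=\kappa q_{2m+1}/q\to\infty$. As $\|y_{2m+1}\|=q$ and all later $y_k$ vanish, $L_k=L_*$ for every $k>2m$. Note also that every step of the run has a positive first component.

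*Step 3: interpolation.* Fix $\chi\in C^\infty(R^2)$ that equals $1$ near the origin and is supported in the open unit disc. The *bump* with centre $z$, radius $r$, value $h\ge0$, and gradient $v$ is
$$B(x)=\chi((x-z)/r)\,\bigl(h+v^\top(x-z)\bigr).$$
Both $\|\nabla B\|$ and $r\|\nabla^2B\|$ are at most $C(h/r+\|v\|)$. Hence
$$[\nabla B]_\nu\le C(h/r+\|v\|)r^{-\nu}. \tag{14}$$
With $\zeta=(1-\rho)/5$, let $\Phi$ be the sum of the following bumps.

| Type | Centre | Radius | Value | Gradient |
|---|---|---|---|---|
| (a) | $x_k$, for odd $k<2m$ | $\zeta\sigma_k$ | $\sigma_kq_k$ | $g_k+\epsilon e_1$ |
| (b) | $z_i$, for $0\le i<J$ | $\zeta\rho^i\ell$ | $\rho^i\ell q$ | $0$ |
| (c) | $z_J$ | $\zeta\rho^J\ell$ | $0$ | $-qe_1$ |

We claim that, for small $\epsilon$, these discs are disjoint, and an iterate can lie in a disc only as its centre.

By (11), $x_l-x_k=s_k+o(\sigma_k)$ whenever $k<2m$ and $k<l\le2m+1$. The discs (b) and (c) lie within $2\ell$ of $x_{2m}$ and do not contain it. They are mutually disjoint because $\|z_i-z_{i'}\|\ge5\zeta\rho^i\ell$ for $i<i'$. Together with (11), these facts prove disjointness and the claim for $x_0,\dots,x_{2m+1}$.

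All steps with $k>2m$ lie in the cone $K=\{x:e_1^\top x\ge|e_2^\top x|\}$, in which inner products are nonnegative. The later iterates therefore lie in $x_{2m+1}+K$, at distance at least $\sigma_{2m+1}$ from $x_{2m+1}$. So they miss the disc (c).

Now let $z$ be a centre of type (a) or (b), and put $v=z-x_{2m+1}$. We have $e_1^\top v<0$ for type (a), and $e_1^\top v=\|v\|/t_{2m}$ for type (b). Hence $\operatorname{dist}(v,K)\ge(2^{-1/2}-o(1))\|v\|$, whereas the radius is at most $(1/5+o(1))\|v\|$. Both estimates are uniform over the discs, so the claim follows.

In a bump (a) with $k=2j-1$, we have $q_k\le\epsilon R_j=\|g_k+\epsilon e_1\|$. By (12), the bound (14) is then at most $C\eta^{1-\nu}$. For types (b) and (c), it is at most $Cq/r_*^\nu=C\eta$. Since the supports are disjoint, $[\nabla\Phi]_\nu$ is at most twice the largest of these bounds. We now fix $\eta$ so that $[\nabla\Phi]_\nu\le H/4$.

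All discs lie within $o(\sigma_0)$ of $x_1=\sigma_0e_1$. For small $\epsilon$, the support is therefore in $U$, and $|\Phi|\le H(2\sigma_0)^{1+\nu}\le\epsilon$.

*Step 4: the line searches.* By construction, $\nabla f(x_k)=g_k$ for all $k$, and
$$f(x_k)-f(x_{k+1})=\epsilon e_1^\top s_k+\Phi(x_k)-\Phi(x_{k+1}).$$
This decrease is

- $\sigma_kq_k-\sigma_{k+1}q_{k+1}=(1-o(1))\sigma_kq_k$ for even $k<2m$;
- at least $\Phi(x_k)=\sigma_kq_k$ for odd $k<2m$;
- $\sigma_kq_k\,\epsilon/(\epsilon+q)=(1-o(1))\sigma_kq_k$ for $k=2m+1$;
- exactly $\sigma_kq_k$ for all other $k$.

Since $\mu<1$, each prescribed step passes the test when $\epsilon$ is small. For $i<J$, we have $f(z_i)=f(x_{2m})$, so $z_i$ is rejected. By induction, Algorithm 2 produces the prescribed run.

Property (i) is immediate. Property (ii) holds because the trial lengths are $O(\epsilon)$ and $e_1^\top d_k>0$. Property (iii) follows from Step 2 and (10). □

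**Theorem 7.** *Let $n\ge2$, and fix any parameters of line search I. There is $c_1>0$ such that, for every sufficiently small $\epsilon$, some coercive $f\in C^\infty(R^n)$ satisfies Assumption 1 with $x_0=0$ and*
$$N(f,\epsilon)\ge c_1\epsilon^{-p(\nu)}.$$

*Proof.* Let $\psi$ be smooth and convex, with $\psi=0$ on $(-\infty,0]$ and $\psi'=1$ on $[1,\infty)$. Put $A=\Delta/(2\epsilon)$ and
$$f(x)=-\epsilon e_1^\top x+\Phi(x)+2\epsilon\,\psi(\|x\|-A),$$
where $\Phi$ acts on the first two coordinates. The last term has gradient and Hessian of size $O(\epsilon)$, so (A2) holds for small $\epsilon$. Moreover, $f$ is coercive, $f(0)=0$, and $f\ge-\epsilon(A+2)\ge-\Delta$.

The run agrees with that of Lemma 6 until it leaves the ball of radius $A$. We have $\|x_{2m+3}\|<1$, and the subsequent steps have length $\kappa\epsilon/L_*$. Hence
$$N(f,\epsilon)\ge(A-1)L_*/\epsilon\ge c_1\epsilon^{-2-(1+\gamma)/a}.\qquad\square$$

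Each of these functions satisfies all the hypotheses (H1)–(H3) of [4], with a Lipschitz constant that depends on $\epsilon$. If coercivity is dropped, a single function exhibits the exponent.

**Theorem 8.** *Fix the parameters of line search I and a positive function $\varphi$ with $\varphi(\epsilon)\to0$ as $\epsilon\to0$. There are $f\in C^\infty(R^2)$ satisfying Assumption 1 with $x_0=0$ and a sequence $\epsilon_i\downarrow0$ such that $N(f,\epsilon_i)\ge\varphi(\epsilon_i)\epsilon_i^{-p(\nu)}$ for all $i\ge1$.*

*Proof.* We build $f(x)=F(e_1^\top x)+\sum_{i\ge1}\Phi_i(x-X_i)$ in stages, with $F(0)=0$. Put $\Delta_i=2^{-i-1}\Delta$ and $\epsilon_0=\min\{(1-\mu)L_0,H/4,\Delta/10\}$. We require $\epsilon_i\le\epsilon_{i-1}/2$.

Stage $i$ starts at an iterate $X_i$ with $d=-g=\epsilon_ie_1$ and estimate $L^{(i)}$, where $X_1=0$ and $L^{(1)}=L_0$. Apply Lemma 6 with $\epsilon_i$ and $L^{(i)}$ in place of $\epsilon$ and $L_0$. This gives $\Phi_i$, a constant $c_0^{(i)}$, and a final estimate $L^{(i+1)}$.

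Writing $\xi_i=e_1^\top X_i$, set $F'=-\epsilon_i$ on $[\xi_i,\xi_i+2+\Delta_i/\epsilon_i]$. On the next unit interval, let $F'$ increase smoothly to $-\epsilon_{i+1}$ with $F''\le2\epsilon_i$, and continue it as a constant. Let $X_{i+1}$ be the first iterate beyond this unit interval.

During the transition, $d_k=-g_k$ by (9). Since $0\le F''\le(1-\mu)L_0$, first trials are accepted and the estimate does not change. These steps have length at most $1$. Thus stage $i+1$ starts as required. Its bumps lie strictly to the right of all earlier trial points.

The value $L^{(i)}$ is known before $\epsilon_i$ is chosen. We may therefore take $\epsilon_i$ so small that Lemma 6 applies and $\varphi(\epsilon_i)\le c_0^{(i)}\Delta_i$. Then
$$N(f,\epsilon_i)\ge\Delta_iL^{(i+1)}/\epsilon_i^2\ge\varphi(\epsilon_i)\epsilon_i^{-p(\nu)}.$$
The translated supports are disjoint and locally finite, so $f\in C^\infty$ and $[g]_\nu\le H/2+2\epsilon_1\le H$. Finally, $f\ge-\sum_{i\ge1}(\Delta_i+4\epsilon_i)-\epsilon_1\ge-\Delta$. □

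### 3.2. Upper Bound for the SDPRP Method with Line Search I

In the next two lemmas, Assumption 1 holds, $0<\epsilon\le1$, and $N$ is a positive integer with $G_k\ge\epsilon$ for all $k<N$. The first lemma reduces the problem to a lower bound on the slopes. It bounds the running maximum and counts its large increases in the manner of [11].

**Lemma 9.** *If $q_k\ge\underline q$ for all $k<N$, where $0<\underline q\le1$, then $L_k\le\bar L:=C\underline q^{-1/a}$ for $k<N$, and*
$$N\le\frac{5\Delta\bar L}{\mu\kappa\epsilon^2}+\log_2\frac{\bar L}{L_0}. \tag{15}$$

*Proof.* By (7), $\sigma_k\ge\min\{\kappa q_k/L_k,\ c_2q_k^{1+1/a}\}$, where $c_2=\rho((1-\mu)/H)^{1/\nu}$. Take $C=\max\{L_0,\kappa/c_2,H^{1/\nu}\kappa^{-1/a}\}$. If $L_k\le\bar L$, then $\sigma_k\ge\kappa q_k/\bar L$, and so
$$\|y_k\|/\sigma_k\le H\bigl(\bar L/(\kappa\underline q)\bigr)^{1-\nu}\le\bar L.$$
Induction gives the first assertion.

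By (6), at most $\log_2(\bar L/L_0)$ indices $k<N$ have $\tau_k>2$. At every other index, $q_k\ge\epsilon/\sqrt5$, and $f$ decreases by at least $\mu\kappa\epsilon^2/(5\bar L)$. This proves (15). □

The second lemma shows that no run produces slopes of smaller order than the run of Lemma 6.

**Lemma 10.** *There is $c_3\in(0,1]$ such that $q_k\ge c_3\epsilon^{1+\gamma}$ for all $k<N$.*

*Proof.* For $0\le k<N$, put
$$w_k=\log\max\{1,\tau_k\},\qquad v_k=\min\{w_k,w_{k-1}\},\qquad W_k=\sum_{i\le k}w_i,$$
where quantities with negative indices are zero. Then $w_0=0$ and $t_k\le2e^{w_k}$. By (6), $L_k\ge L_0e^{W_k}$.

*Step 1: reduction to $v_k$.* For $k\ge1$, (5) gives
$$\frac1{q_k}\le\frac{1+\tau_k}{G_k}\le\frac1{G_k}+\frac{G_{k-1}+G_k}{G_kq_{k-1}}. \tag{16}$$
Hence $\epsilon/q_k\le1+2t_{k-1}$. Also $\epsilon/q_k\le t_k$. Therefore, for all $k<N$,
$$\epsilon/q_k\le5e^{v_k}. \tag{17}$$
Let $E=\log(1/\epsilon)+\max\{1,\log(11H^{1+a}L_0^{-a})\}$. It suffices to prove that $v_k\le\gamma E+O(1)$.

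*Step 2: a dichotomy.* Condition (A2) implies $\|y_{k-1}\|(\|y_{k-1}\|/\sigma_{k-1})^a\le H^{1+a}$. If $w_k>0$, then (5) and (6) give $\|y_{k-1}\|\ge e^{w_k}q_{k-1}$ and $\|y_{k-1}\|/\sigma_{k-1}\ge L_0e^{W_k}$. Thus
$$w_k+aW_k\le E+\log\frac{\epsilon}{11q_{k-1}}\le E+v_{k-1}\qquad\text{if }w_k>0. \tag{18}$$
We claim that each $k<N$ satisfies at least one of
$$v_k\le v_{k-1}+\log4, \tag{19}$$
$$(1+2a)v_k+aW_{k-2}\le E+v_{k-2}. \tag{20}$$
If $v_k=0$, then (19) holds. Otherwise $k\ge2$, and there are two cases.

If $G_{k-1}\le G_{k-2}$, then (5) gives $\tau_{k-1}\le2t_{k-2}\le4e^{w_{k-2}}$. So $v_k\le w_{k-1}\le v_{k-1}+\log4$.

If $G_{k-1}>G_{k-2}$, then (16) and (17) give $\epsilon/q_{k-1}\le1+2\epsilon/q_{k-2}\le11e^{v_{k-2}}$. The first inequality in (18), together with $W_k\ge W_{k-2}+2v_k$, now yields (20).

*Step 3: indices satisfying (20).* For $0\le j\le m$, define
$$u_j=\tfrac12\tan\theta\,\tan j\theta,\qquad\lambda_j=\frac{1-2u_j}{1+2a}=\frac{\cos\theta\,\cos((j+1)\theta)}{\cos j\theta},\qquad M_j=\max_{0\le k<N}(v_k-u_jW_k)\ge0.$$
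By the choice of $m$, we have $\lambda_j>0$ for $j<m$, and $u_m\ge1/2$. The latter implies $M_m=0$. The addition formula for the tangent gives $a\lambda_j+u_j=\lambda_ju_{j+1}$ for $j<m$. Hence, if $k$ satisfies (20) and $j<m$,
$$\begin{aligned}v_k-u_jW_k&\le(1-2u_j)v_k-u_jW_{k-2}\\&\le\lambda_j(E+v_{k-2}-u_{j+1}W_{k-2})\le\lambda_j(E+M_{j+1}).\end{aligned} \tag{21}$$

Let $1\le j<m$, and let $k$ attain $M_j$. If $k$ satisfies (19), comparison with the index $k-1$ gives $u_jw_k\le v_k-v_{k-1}\le\log4$. Then $M_j\le w_k\le(\log4)/u_j$. Otherwise (21) applies. In both cases,
$$M_j\le\lambda_j(E+M_{j+1})+(\log4)/u_j.$$
Insert these bounds successively into (21) with $j=0$. Since $\lambda_0\cdots\lambda_{i-1}=b_i$, there is a constant $C_1\ge0$ such that
$$v_k\le\gamma E+C_1\qquad\text{whenever (20) holds}. \tag{22}$$

*Step 4: all indices.* Let $k$ maximize $v_k$, and suppose that $v_k>\gamma E+C_1$. Let $i<k$ be the last index with $v_i\le\gamma E+C_1$. By (22), every index $l$ with $i<l\le k$ satisfies (19), and it has $w_l>\gamma E$.

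Since $v_{k-1}\le v_k\le w_k$, (18) gives $aW_k\le E$. Hence $k-i\le1/(a\gamma)$, and
$$v_k\le\gamma E+C_1+\frac{\log4}{a\gamma}.\qquad\square$$

**Theorem 11.** *Let $n\ge2$, and fix $\nu\in(0,1)$, $H,\Delta>0$, and the parameters of line search I. Then, as $\epsilon\to0$,*
$$\sup N(f,\epsilon)=\Theta\bigl(\epsilon^{-p(\nu)}\bigr),$$
*where the supremum is over all $f$ and $x_0$ satisfying Assumption 1.*

*Proof.* Theorem 7 is the lower bound. For the upper bound, Lemma 10 allows $\underline q=c_3\epsilon^{1+\gamma}$ in Lemma 9. □

**Corollary 12.** *Under Assumption 1 and line search I, $N(f,\epsilon)=O(\epsilon^{-1-1/\nu})$ in each of the following cases.*

*(i) $d_k=-g_k$ for all $k$, as happens automatically when $n=1$.*

*(ii) The direction (2) is replaced by $-g_k$ whenever it has $\tau_k>2$. In this case only $O(\log(1/\epsilon))$ replacements occur before iteration $N(f,\epsilon)$.*

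*Proof.* Lemmas 3 and 9 remain valid when some directions are replaced by $-g_k$, and we may now take $\underline q=\epsilon/\sqrt5$. Applying (6) to a discarded direction shows that $L_k\ge2L_{k-1}$ at each replacement. □

Restarts were used earlier to obtain complexity bounds for conjugate gradient methods in the Lipschitz case [15].

### 3.3. Upper Bound for the SDPRP Method with Line Search II

Line search II keeps no estimate, and its exponent grows at most linearly in $1/\nu$.

**Theorem 13.** *Under Assumption 1 and line search II, $N(f,\epsilon)=O(\epsilon^{-2-2/\nu})$.*

*Proof.* Let $\epsilon\le1$ and $G_k\ge\epsilon$ for $k<N$. The decrease $D_k=f(x_k)-f(x_{k+1})$ satisfies $D_k\ge\mu\sigma_k^2\|d_k\|^2\ge\mu\sigma_k^2\epsilon^2$.

If $\alpha_k=1$, then $\sigma_k\ge\epsilon$. Otherwise (8) gives $q_k\le H(\sigma_k/\rho)^\nu+\mu(\sigma_k/\rho)\|d_k\|^2$, so
$$\sigma_k\ge\rho\bigl(q_k/(2H)\bigr)^{1/\nu}\quad\text{or}\quad\sigma_k\|d_k\|\ge\rho/(2\mu t_k^2).$$
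In all cases, $t_k\le4$ implies $D_k\ge\epsilon^{2+2/\nu}/C$. Thus $1/t_k\le1/4+C\epsilon^{-2-2/\nu}D_k$ for every $k<N$.

Put $Z_k=H\sigma_k^\nu/\epsilon$. After enlarging $C$, we also have
$$Z_k\le1/4+(4Z_k)^{2/\nu}\le1/4+C\epsilon^{-2-2/\nu}D_k.$$
By (5), for $k<N-1$,
$$\log\frac{t_{k+1}}{t_k}\le\frac1{t_k}+Z_k-1\le-\frac12+2C\epsilon^{-2-2/\nu}D_k.$$
Summing and using $t_{N-1}\ge1=t_0$ gives $N-1\le4C\Delta\epsilon^{-2-2/\nu}$. □

## 4. Numerical Values of the Exponents

Table 1 is computed from (3); no experiments are involved. The exponent for line search I is exact, and the last two columns are upper bounds.

Table 1: Exponents of $1/\epsilon$ in the iteration bounds for $n\ge2$.

| $\nu$ | $m$ | $\gamma$ | Line search I | Line search I with restarts | Line search II |
|---|---|---|---|---|---|
| 2/3 | 1 | 1/5 | 2.6 | 2.5 | 5 |
| 1/2 | 1 | 1/3 | 10/3 | 3 | 6 |
| 1/3 | 1 | 1/2 | 5 | 4 | 8 |
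| 1/5 | 2 | 8/9 | 86/9 | 6 | 12 |
| 1/7 | 2 | 9/8 | 14.75 | 8 | 16 |
| 1/9 | 3 | 176/125 | 21.264 | 10 | 20 |

For $\nu\ge1/3$, we have $p(\nu)=2(1+\nu^2)/(\nu(1+\nu))$, which tends to the Lipschitz exponent $2$ as $\nu\to1$. The formula gains a term each time $\theta$ falls below $\pi/(2j)$, $j\ge2$. As $\nu\to0$, we have $\theta\sim\sqrt{2\nu}$, $m\theta\to\pi/2$, and $\cos^m\theta\to1$. Lemma 5 then gives
$$\gamma\sim(2\nu)^{-1/2},\qquad p(\nu)\sim\nu^{-3/2}/\sqrt2.$$
So the ratio of $p(\nu)$ to the benchmark exponent $1+1/\nu$ is unbounded.

Finally, $p(\nu)>2+2/\nu$ exactly when $\gamma\cos^2\theta>1$. This product increases as $\nu$ decreases, and it equals $1.1264$ at $\nu=1/9$. Hence line search II has a strictly better worst case than line search I for all $\nu\le1/9$. This reverses the ranking observed on the test problems of [4].

## 5. Conclusion

For functions that are bounded below, the strong convergence theorem of Sun and Liu for line search I needs only a uniformly continuous gradient. For $\nu$-Hölder gradients with $0<\nu<1$ and $n\ge2$, however, the worst-case exponent is exactly $p(\nu)>1+1/\nu$, and no fixed choice of $\mu,\rho,c,L_0$ lowers it. A logarithmic number of restarts restores the steepest descent bound. Our examples are nonconvex, and we leave open the exact exponent for convex functions.
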